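\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\kpi}{k_\pi}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\KSD}{KSD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Instability of Kernel Stein Discrepancy Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

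\begin{document}
\maketitle

\begin{abstract}
Kernel Stein Discrepancy (KSD) Descent approximates a distribution $\pi$ on $\R^d$ by following the Wasserstein gradient flow of the squared KSD. Korba, Aubin-Frankowski, Majewski and Ablin proved that the Hessian of this objective is not coercive at $\pi$. This obstructs exponential decay, but is compatible with slower convergence. We prove that the equilibrium is unstable. For the Gaussian kernel of any bandwidth, every smooth dissipative target and every $d\ge3$, the flow is unbounded in the Wasserstein space for a dense $G_\delta$ set of initial distributions. For the standard Gaussian target we also give explicit initializations, with arbitrarily small relative entropy, from which the distance to $\pi$ grows at least polynomially if $d\ge4$, and a positive amount of mass escapes to infinity if $d\ge5$. For this target in dimension $d\le2$, on the contrary, the relative entropy is nonincreasing and the flow converges whenever it is finite.
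\end{abstract}

\section{Introduction}

Sampling from a density $\pi\propto e^{-V}$ on $\R^d$, given only its score $s=\nabla\log\pi$, is a basic task of Bayesian computation. One approach is to minimize a discrepancy from $\pi$ over the space $\cP_2(\R^d)$ of probability measures with finite second moment. The Kernel Stein Discrepancy \citep{liu,chwialkowski,gorham} suits this purpose because it involves $\pi$ only through $s$. For a positive semi-definite kernel $k$, it is defined by
\begin{gather*}
\KSD^2(\mu|\pi)=\iint\kpi(x,y)\dd\mu(x)\dd\mu(y),\\
\kpi(x,y)=s(x)\cdot s(y)\,k(x,y)+s(x)\cdot\nabla_2k(x,y)+s(y)\cdot\nabla_1k(x,y)+\nabla_1\cdot\nabla_2k(x,y).
\end{gather*}
\citet{korba} introduced KSD Descent, a particle discretization of the Wasserstein gradient flow of $\cF=\frac12\KSD^2(\cdot|\pi)$. Their main theorem is negative: if $\nabla V$ is Lipschitz and $\cL_\pi=-\Delta+\nabla V\cdot\nabla$ has discrete spectrum, the Hessian of $\cF$ at $\pi$ is not coercive. This is a statement about the linearized flow. It does not say whether the nonlinear flow, started close to $\pi$, converges at some slower rate, or even stays close to $\pi$. We answer both questions in the negative for the Gaussian kernel, which is the kernel used in all their experiments.

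\paragraph{Related works.}
The Hessian analysis of \citet{korba} follows that of \citet{duncan} for Stein Variational Gradient Descent. The KSD flow is a Maximum Mean Discrepancy (MMD) flow \citep{arbel}, and recent results on compact spaces show that such flows can converge despite a degenerate Hessian. \citet{chizat} prove local polynomial convergence for Riesz kernels on the torus. \citet{lin} prove global convergence to the uniform measure on a closed manifold, for kernels that are diagonal in a Laplace eigenbasis, by using the entropy as a second Lyapunov functional. They also construct solutions whose decay is only polynomial. On $\R^d$, \citet{rosenzweig} rule out a rate uniform over all initial data for energy kernels, by placing the initial measure far from the target. \citet{tian} prove well-posedness for scores of linear growth and obtain convergence guarantees for a regularized KSD flow.

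The closest precursor of our results is static. For a standard Gaussian target, a Gaussian kernel and $d\ge3$, \citet[Theorem 6]{gorham} construct non-tight sequences whose KSD tends to zero; see \citet{kanagawa} for the failure to control moments. Such examples show that a small KSD does not confine a measure. They do not show that the gradient flow ever moves in these directions. Indeed, for this target a single particle is always driven to the origin.

\paragraph{Contributions.}
Our main result (Theorem~\ref{thm:generic}) replaces the absence of exponential decay by nonlinear instability. For every smooth dissipative target in dimension $d\ge3$, a generic initial distribution has an unbounded trajectory. No symmetry or multimodality is involved, and the result includes strongly log-concave targets. It also applies, in a finite-time form, to systems of many particles (Corollary~\ref{cor:unstable}). For the standard Gaussian target, we show that an arbitrarily small admixture of a wide Gaussian causes divergence, and loss of mass if $d\ge5$ (Theorem~\ref{thm:explicit}). Finally, we show that no divergence from finite relative entropy is possible for this target if $d\le2$ (Proposition~\ref{prop:low}).

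Section~\ref{sec:background} defines the flow. Section~\ref{sec:results} states the results and explains the mechanism. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Notations}

We write $\jb x=(1+|x|^2)^{1/2}$, $B_R=\{|x|\le R\}$, and $Q_n=n+[0,1)^d$ for $n\in\mathbb Z^d$. The Hessian of $f$ is $Hf$ and its $\theta$-H\"older seminorm is $[f]_\theta$. Subscripts $1$ and $2$ indicate the variable in which a kernel is differentiated. We denote by $W_p$ the Wasserstein distances, by $\KL$ the relative entropy, and by $M_2(\mu)=\int|x|^2\dd\mu$ the second moment. The space $(\cP_2(\R^d),W_2)$ is complete, and finitely supported measures are dense in it. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Continuous time dynamics}

Except in Section~\ref{sec:hessian}, we assume the following.
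\begin{itemize}
\item[($\mathbf H_1$)] $k(x,y)=k(x-y)=e^{-\lambda|x-y|^2/2}$ for some $\lambda>0$.
\item[($\mathbf H_2$)] The score $s$ is $C^2$, with bounded first and second derivatives.
\item[($\mathbf H_3$)] $\liminf_{|x|\to\infty}-s(x)\cdot x/|x|^2>0$.
\end{itemize}
We call a target satisfying ($\mathbf H_2$) and ($\mathbf H_3$) smooth and dissipative. Examples are Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. These targets all fall under the theorem of \citet{korba}, since $\frac14|\nabla V|^2-\frac12\Delta V\to\infty$ implies that $\cL_\pi$ has discrete spectrum.

The first variation of $\cF$ and the velocity field of its gradient flow are
\[
f_\mu(x)=\int\kpi(x,y)\dd\mu(y),\qquad v_\mu=-\nabla f_\mu .
\]
We use the Lagrangian form of the equation $\partial_t\mu_t+\dv(\mu_tv_{\mu_t})=0$.

\begin{definition}
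A \emph{KSD flow} from $\mu_0\in\cP_2(\R^d)$ is a curve $\mu_t=(X_t)_\#\mu_0$, $t\ge0$, such that $M_2(\mu_t)$ is locally bounded in $t$ and $X_t(x)=x+\int_0^tv_{\mu_u}(X_u(x))\dd u$ for all $x\in\R^d$.
\end{definition}

\begin{lemma}\label{lem:flow}
Every $\mu_0\in\cP_2(\R^d)$ admits a KSD flow. It is unique if $\int e^{a|x|}\dd\mu_0<\infty$ for all $a>0$. Along any KSD flow, $\cF(\mu_t)$ is nonincreasing and $X_t$ is a $C^1$ diffeomorphism. If $(\mu^n_t)$ are KSD flows and $\mu_0^n\to\mu_0$ in $W_2$, then a subsequence converges in $W_2$, at every time, to a KSD flow from $\mu_0$.
\end{lemma}

The proof, which is routine, is in Appendix~\ref{sec:proof_flow}. See \citet{tian} for a related well-posedness result.

\subsection{Exponential decay near equilibrium}\label{sec:hessian}

Under their regularity assumptions, \citet{korba} compute, for $\psi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:hess}
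\Hess_\pi\cF(\psi,\psi)=\iint\nabla\psi(x)^\top\nabla_1\nabla_2\kpi(x,y)\nabla\psi(y)\dd\pi(x)\dd\pi(y).
\end{equation}
Their theorem states that no bound $\Hess_\pi\cF(\psi,\psi)\ge c\|\nabla\psi\|_{L^2(\pi)}^2$ holds.

\begin{remark}
Given \eqref{eq:hess}, this conclusion needs neither a Lipschitz score nor a discrete spectrum. It holds for any kernel for which $\nabla_1\nabla_2\kpi$ is continuous. Take $\psi_n$ supported in $B_1$, with gradients orthonormal in $L^2(\pi)$. A bounded kernel on $B_1\times B_1$ defines a compact operator, so $\Hess_\pi\cF(\psi_n,\psi_n)\to0$. Non-coercivity thus only reflects the local smoothness of the kernel, and it is shared by the convergent flows of \citet{lin}. Stability has to be decided by a nonlinear argument.
\end{remark}

\section{Stability properties of the KSD flow}\label{sec:results}

We first treat general targets. We then turn to the standard Gaussian target, for which the initializations can be made explicit and the role of the dimension can be identified.

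\subsection{Generic divergence of the KSD flow}

For $A>0$, let $\cO_A$ be the set of $\mu_0\in\cP_2(\R^d)$ such that every KSD flow from $\mu_0$ satisfies $\sup_{t\ge0}M_2(\mu_t)>A$.

\begin{theorem}\label{thm:generic}
Let $d\ge3$ and assume ($\mathbf H_1$)--($\mathbf H_3$). For every $A>0$, the set $\cO_A$ is open and dense in $(\cP_2(\R^d),W_2)$. Consequently, for all $\mu_0$ in a dense $G_\delta$ subset of $\cP_2(\R^d)$, every KSD flow from $\mu_0$ satisfies
\[
\limsup_{t\to\infty}W_2(\mu_t,\pi)=\infty .
\]
\end{theorem}

Every nonempty open subset of $\cP_2(\R^d)$ contains a smooth positive density, and an $N$-point empirical measure for every large $N$. This gives the following consequence.

\begin{corollary}\label{cor:unstable}
Under the same assumptions, $\pi$ is Lyapunov unstable. For all $\delta,A>0$ there is $\mu_0$ such that $W_2(\mu_0,\pi)<\delta$ and every KSD flow from $\mu_0$ satisfies $W_2(\mu_t,\pi)>A$ at some time. One can take for $\mu_0$ a smooth positive density, or an empirical measure of any sufficiently large number of particles.
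\end{corollary}

The following heuristic motivates the proof. If $\mu$ is a slowly varying density far from the origin, then $f_\mu$ is nearly proportional to $|s|^2\mu$. The flow then resembles a weighted porous medium equation, along which
\[
\frac{\mathrm d}{\mathrm dt}\int h\dd\mu\approx c\int\dv\big(|s|^{-2}\nabla h\big)\,(|s|^2\mu)^2\dd x .
\]
If $|s|=|x|$ and $h=|x|^{3/2}$, the divergence is positive exactly when $d\ge3$. A distant cloud thus increases a moment of order less than two, which should force its second moment to become large.

The actual equation is nonlocal and does not smooth $\mu$. The cloud could break into clusters, and isolated clusters can fall back. We control this by adding to $h$ the logarithm of the Jacobian $D_t=\det\nabla X_t$, which grows quickly inside clusters. By Liouville's formula,
\begin{equation}\label{eq:liouville}
\frac{\mathrm d}{\mathrm dt}\big[h(X_t)+\log D_t\big]=\int\Gamma(X_t,y)\dd\mu_t(y),\qquad
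\Gamma(x,y)=-\nabla h(x)\cdot\nabla_1\kpi(x,y)-\Delta_1\kpi(x,y).
\end{equation}
The key estimate says that, for a suitable $h$, the quadratic form of $\Gamma$ is positive on all distant nonnegative measures, however irregular.

\begin{proposition}\label{prop:coercive}
Let $d\ge3$. There are $c,R_*>0$ and a smooth function $h\ge0$, with $|\nabla h|\le C\jb x^{1/2}$ and $h\asymp|x|^{3/2}$ for large $|x|$, such that
\[
\iint\Gamma\dd\nu\dd\nu\ \ge\ c\,\cE(\nu),\qquad\text{where }\ \cE(\nu)=\sum_{n\in\mathbb Z^d}\jb n^{3/2}\nu(Q_n)^2,
\]
for every finite nonnegative measure $\nu$ with compact support in $\{|x|\ge R_*\}$.
\end{proposition}

This is proved in Appendices~\ref{sec:proof_h} and~\ref{sec:proof_coercive}. To deduce Theorem~\ref{thm:generic} (Appendix~\ref{sec:proof_generic}), we add a light and distant cloud to an arbitrary finitely supported measure. As long as the atoms stay bounded, they create a ball that particles can enter but not leave. The quantity in \eqref{eq:liouville}, stopped on entry and averaged over the cloud, then increases. This is an instability argument of Chetaev type. The favorable sign of the Jacobian term has the same origin as the entropy dissipation used by \citet{lin} to prove convergence.

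\subsection{Divergence from Gaussian initializations}

A dense $G_\delta$ set need not contain any measure of finite relative entropy. The next result shows that divergence also occurs from very regular initial data, and along all large times.

\begin{theorem}\label{thm:explicit}
Let $\pi=\cN(0,I_d)$ and assume ($\mathbf H_1$). Suppose that $d\ge4$, or that $d=3$ and $\lambda>1+\sqrt2$. There is $a_0=a_0(d,\lambda)$ such that, for all $a\ge a_0$ and all $\varepsilon\in(0,1]$, the KSD flow from
\[
\mu_0=(1-\varepsilon)\pi+\varepsilon\,\cN(0,a^2I_d)
\]
has the following properties.
\begin{itemize}
\item[(i)] There is $c>0$ such that $W_2^2(\mu_t,\pi)\ge c\,t^{1/(8d+4)}$ for all large $t$.
\item[(ii)] If $d\ge5$, then $\liminf_{t\to\infty}\mu_t(|x|>t^\gamma)>0$ for every $\gamma\in(0,1/d)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{sec:proof_explicit}. It uses the fact that distant spherical shells push themselves outward. Here $\KL(\mu_0|\pi)=O(\varepsilon)$ by convexity, whereas $\KL(\mu_t|\pi)\to\infty$ by the inequality $W_2^2(\cdot,\pi)\le2\KL(\cdot|\pi)$ of \citet{talagrand}. In case (ii), $\mu_t$ has no weak limit point among probability measures as $t\to\infty$. The choice $\varepsilon=1$ is an ordinary overdispersed Gaussian initialization.

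\subsection{Stability in dimensions one and two}

\begin{proposition}\label{prop:low}
Let $\pi=\cN(0,I_d)$ with $d\le2$, assume ($\mathbf H_1$), and let $\KL(\mu_0|\pi)<\infty$. Along every KSD flow from $\mu_0$, the relative entropy $\KL(\mu_t|\pi)$ is nonincreasing, and
\[
\sup_{t\ge0}W_2^2(\mu_t,\pi)\le2\KL(\mu_0|\pi),\qquad \KSD(\mu_t|\pi)\to0,\qquad W_1(\mu_t,\pi)\to0 .
\]
\end{proposition}

The proof (Appendix~\ref{sec:proof_low}) adapts the entropy method of \citet{lin} through an exact Fourier identity. Together with Theorem~\ref{thm:explicit}, it shows that for $\lambda>1+\sqrt2$ the standard Gaussian is stable in relative entropy if and only if $d\le2$. The Gaussian toy experiments of \citet{korba} are in dimensions one and two.

\paragraph{Discussion.}
Our conclusions are stronger than non-coercivity of the Hessian, but they are proved only for the Gaussian kernel. In particular, they do not cover the inverse multiquadric kernel. Theorem~\ref{thm:generic} concerns the second moment, and does not exclude weak convergence or decay of the KSD; weak convergence is excluded in Theorem~\ref{thm:explicit}(ii). We have not optimized $a_0$ or the exponent in Theorem~\ref{thm:explicit}(i), and we do not know whether the bandwidth restriction there is needed when $d=3$.

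\begin{thebibliography}{99}
\bibitem[Arbel et~al.(2019)]{arbel} M.~Arbel, A.~Korba, A.~Salim and A.~Gretton. Maximum mean discrepancy gradient flow. \emph{NeurIPS}, 2019.
\bibitem[Chizat et~al.(2026)]{chizat} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem[Chwialkowski et~al.(2016)]{chwialkowski} K.~Chwialkowski, H.~Strathmann and A.~Gretton. A kernel test of goodness of fit. \emph{ICML}, 2016.
\bibitem[Duncan et~al.(2019)]{duncan} A.~Duncan, N.~N\"usken and L.~Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894, 2019.
\bibitem[Gilbarg and Trudinger(2001)]{gt} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem[Gorham and Mackey(2017)]{gorham} J.~Gorham and L.~Mackey. Measuring sample quality with kernels. \emph{ICML}, 2017.
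\bibitem[Kanagawa et~al.(2022)]{kanagawa} H.~Kanagawa, A.~Barp, A.~Gretton and L.~Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022.
\bibitem[Korba et~al.(2021)]{korba} A.~Korba, P.-C.~Aubin-Frankowski, S.~Majewski and P.~Ablin. Kernel Stein discrepancy descent. \emph{ICML}, 2021. arXiv:2105.09994.
\bibitem[Lin and Rigollet(2026)]{lin} Z.~Lin and P.~Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
\bibitem[Liu et~al.(2016)]{liu} Q.~Liu, J.~Lee and M.~Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.
\bibitem[Rosenzweig et~al.(2026)]{rosenzweig} M.~Rosenzweig, D.~Slep\v cev and L.~Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.
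\bibitem[Tian et~al.(2026)]{tian} C.~Tian, B.~K.~Sriperumbudur, A.~Gretton and Z.~Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Put $z=x-y$, $\sigma=(1+|s|^2)^{1/2}$ and $b=2\nabla\log\sigma$. By ($\mathbf H_2$) and ($\mathbf H_3$),
\[
\sigma\asymp\jb x,\qquad|\nabla\sigma|+|H\sigma|\le C,\qquad|b|+|\nabla b|\le C\jb x^{-1}.
\]
We have $\kpi=\Pi k$, where
\begin{equation}\label{eq:Pi}
\Pi(x,y)=s(x)\cdot s(y)+\lambda(s(x)-s(y))\cdot z+d\lambda-\lambda^2|z|^2=:\sigma(x)\sigma(y)+\Pi_1(x,y).
\end{equation}
The identity
\[
s(x)\cdot s(y)-\sigma(x)\sigma(y)=-1+\tfrac12(\sigma(x)-\sigma(y))^2-\tfrac12|s(x)-s(y)|^2
\]
shows that $\Pi_1$ and its derivatives of order at most two are $O(\jb z^2)$. Hence, for all derivatives in $(x,y)$ of order $|\alpha|\le2$,
\begin{equation}\label{eq:kbound}
|\partial^\alpha\kpi(x,y)|\le C\jb x\jb y\,e^{-\lambda|z|^2/4}\le C\jb x^2 .
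\end{equation}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{sec:proof_flow}

Consider a KSD flow on $[0,T]$. By \eqref{eq:kbound}, $|v_{\mu_t}|+|\nabla v_{\mu_t}|\le C_T\jb x$. Thus $X_t$ is a $C^1$ diffeomorphism with $\jb{X_t(x)}\le C_T\jb x$, and dominated convergence gives $\frac{\mathrm d}{\mathrm dt}\cF(\mu_t)=-\int|v_{\mu_t}|^2\dd\mu_t$. The norm of $f_\mu$ in the reproducing kernel Hilbert space of $\kpi$ is $\KSD(\mu|\pi)$, so
\[
|v_\mu(x)|\le\KSD(\mu|\pi)\,\big(\nabla_1\cdot\nabla_2\kpi(x,x)\big)^{1/2}\le C\KSD(\mu|\pi)\jb x .
\]
Therefore
\begin{equation}\label{eq:growth}
\jb{X_t(x)}\le e^{C\KSD(\mu_0|\pi)t}\jb x .
\end{equation}

Let $\mu_0^n\to\mu_0$ in $W_2$. Then $\KSD(\mu_0^n|\pi)$ is bounded. By \eqref{eq:kbound} and \eqref{eq:growth}, the maps $X^n$ are locally bounded and locally Lipschitz in $(t,x)$, uniformly in $n$. A subsequence converges locally uniformly to some $X$. By \eqref{eq:growth} and the uniform integrability of $|x|^2$ under $\mu_0^n$, we get $\mu^n_t\to\mu_t:=(X_t)_\#\mu_0$ in $W_2$. Then $v_{\mu_t^n}\to v_{\mu_t}$ locally uniformly, and we can pass to the limit in the integral equation. This proves the last assertion.

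For finitely supported $\mu_0$, the atoms solve an ordinary differential equation with locally Lipschitz coefficients, and \eqref{eq:growth} prevents blow-up. Existence for general $\mu_0$ follows by approximation.

Finally, let $X,X'$ be two flows from $\mu_0$, and put $Z(t)=\int\jb y|X_t(y)-X'_t(y)|\dd\mu_0(y)$. On $[0,T]$, \eqref{eq:kbound} gives $\frac{\mathrm d}{\mathrm dt}|X_t-X_t'|(x)\le C_T\jb x\big(|X_t-X_t'|(x)+Z(t)\big)$. Hence
\[
Z(t)\le C_T\int\jb x^2e^{C_TT\jb x}\dd\mu_0(x)\int_0^tZ(u)\dd u .
\]
If all exponential moments are finite, this forces $Z=0$, and then $X=X'$. \qed

\subsection{Construction of the function $h$}\label{sec:proof_h}

Let $\cA=\Delta-b\cdot\nabla=\sigma^2\dv(\sigma^{-2}\nabla\,\cdot\,)$. For a general target, $\cA|x|^{3/2}$ need not be positive, so $h$ must be adapted to $\sigma$. We also need $Hh$ to vary slowly. This costs an error in divergence form.

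\begin{lemma}\label{lem:h}
Let $d\ge3$. There is $c_0>0$ with the following property. For every $\eta>0$, there are a smooth $h\ge0$ and a $C^1$ vector field $\mathbf e$, with $\psi:=\dv\mathbf e\in C^1$, such that on $\R^d$
\begin{equation}\label{eq:h1}
|\nabla h|\le C_\eta\jb x^{1/2},\qquad|Hh|\le C_\eta\jb x^{-3/8},\qquad|\mathbf e|+|\psi|+|\nabla\psi|\le C_\eta\jb x^{-1/2},
\end{equation}
and such that for all large $|x|$ we have $h\asymp|x|^{3/2}$ and
\begin{gather}
\cA h\ge c_0\jb x^{-1/2}+\psi,\label{eq:h2}\\
|Hh(x)-Hh(y)|\le\eta\jb x^{-1/2}|x-y|^{1/8}\quad\text{if }|x-y|\le|x|/4.\label{eq:h3}
\end{gather}
\end{lemma}

We use the maximum principle, the Schauder theory of the Dirichlet problem, and three estimates from \citet{gt}. Suppose that $\Delta u-\tilde b\cdot\nabla u=F$ in a ball of radius $r$, with $|\tilde b|\le C/r$. The following hold on the concentric ball of radius $r/2$, with constants independent of $r$. The right-hand sides in (E2) and (E3) are taken over the full ball.
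\begin{itemize}
\item[(E1)] If $F=0$ and $u\ge0$, then $\sup u\le C\inf u$ (Theorem 8.20).
\item[(E2)] $r|\nabla u|+r^{3/2}[\nabla u]_{1/2}\le C(\sup|u|+r^2\sup|F|)$. The analogous estimate holds up to a smooth boundary portion on which $u=0$ (Theorems 9.11 and 9.13, with Morrey's embedding).
\item[(E3)] If $\tilde b=0$ and $0<\theta<1$, then $r^2|Hu|+r^{2+\theta}[Hu]_\theta\le C(\sup|u|+r^2\sup|F|+r^{2+\theta}[F]_\theta)$ (Theorem 4.6).
\end{itemize}

\begin{proof}
For integers $j\ge0$, let $\sigma_j(x)=2^{-j}\sigma(2^jx)$, $b_j=2\nabla\log\sigma_j$ and $\cA_j=\Delta-b_j\cdot\nabla$. On $\{|x|\ge1\}$ we have $\sigma_j\asymp|x|$ and $|b_j|\le C/|x|$. All constants in Steps 1 and 2 are independent of $j$.

\emph{Step 1: a solution of at most linear growth.} We construct $u\in C^2(\{|x|\ge4\})$ such that
\begin{equation}\label{eq:u}
\cA_ju=0,\qquad u|_{|x|=4}=0,\qquad\min_{|x|=8}u=1,\qquad0\le u\le C|x|,\qquad|\nabla u|\le C,
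\end{equation}
by the classical combination of Harnack's inequality with a capacity estimate. For $N\ge100$, solve $\cA_ju_N=0$ on $\{4<|x|<N\}$, with $u_N=0$ on the inner sphere and $u_N$ equal to a positive constant on the outer sphere. Choose this constant so that $\min_{|x|=8}u_N=1$. The flux $\mathsf F=\int_{|x|=r}\sigma_j^{-2}\partial_ru_N$ does not depend on $r$. Evaluating it at $r=8$, we get $\mathsf F\le C$ from (E1) and (E2).

Fix $8\le r\le N/2$, and put $m=\min_{|x|=r}u_N$ and $\bar u=\min(u_N,m)$. Then $\bar u=m$ on the outer sphere. Testing the equation against $\bar u$ gives $\int\sigma_j^{-2}|\nabla\bar u|^2=m\mathsf F$. Along each ray, $\bar u$ goes from $0$ to $m$ between the radii $4$ and $r$, so
\[
m^2\le\int_4^r\rho^{d-3}|\partial_\rho\bar u|^2\dd\rho\ \int_4^r\rho^{3-d}\dd\rho .
\]
The last factor is at most $r$, because $d\ge3$. Integrating over directions yields $m^2\le Cr\,m\mathsf F$, so $m\le Cr$. By (E1) along spheres and the maximum principle, $u_N\le C|x|$ for $4\le|x|\le N/2$. For fixed $j$, Schauder estimates give a subsequence that converges in $C^2_{\rm loc}(\{|x|\ge4\})$. Its limit satisfies \eqref{eq:u}, the gradient bound following from (E2).

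\emph{Step 2: a strict subsolution.} Let $\zeta=(|x|-1)_+^q$. For $|x|>1$ and a large enough constant $q\ge3$,
\[
\cA_j\zeta\ge q(q-1-C)(|x|-1)^{q-2}\ge(|x|-1)^{q-2}.
\]
We join $\zeta$ to a multiple of $u$ by a regularized maximum. Let $\Psi$ be smooth and convex with $\Psi(t)=t_+$ for $|t|\ge1$, and let $K=7^q+2$. Define
\[
g_j=\zeta\ \text{ on }B_4,\qquad g_j=\zeta+\Psi(Ku-\zeta)\ \text{ on }B_8\setminus B_4,\qquad g_j=Ku\ \text{ outside }B_8 .
\]
Since $Ku-\zeta<-1$ on $\{|x|=4\}$ and $Ku-\zeta>1$ on $\{|x|=8\}$, the function $g_j$ is $C^2$. In the middle region, $\cA_jg_j=(1-\Psi')\cA_j\zeta+\Psi''|\nabla(Ku-\zeta)|^2$, with $0\le\Psi'\le1$. Consequently $g_j=0$ on $B_1$, $g_j\ge1$ on $\{2\le|x|\le4\}$, and
\[
0\le g_j\le C|x|,\qquad|\nabla g_j|\le C,\qquad\mathbf 1_{\{2\le|x|\le4\}}\le\cA_jg_j\le C\,\mathbf 1_{\{1\le|x|\le8\}} .
\]
Set $h_0(x)=\sum_{j\ge0}2^{3j/2}g_j(2^{-j}x)$. Only the terms with $2^j\le|x|$ contribute, and $\cA h_0(x)=\sum_j2^{-j/2}(\cA_jg_j)(2^{-j}x)$. Summing geometric series, we obtain for $|x|\ge2$
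\[
h_0\asymp|x|^{3/2},\qquad|\nabla h_0|\le C|x|^{1/2},\qquad\cA h_0\asymp|x|^{-1/2},\qquad|\Delta h_0|\le C|x|^{-1/2}.
\]

\emph{Step 3: smoothing.} Let $\chi$ be a smooth probability density supported in $B_1$. For $\ell\ge2$, put $\chi_\ell=\ell^{-d}\chi(\cdot/\ell)$ and $h=h_0*\chi_\ell$. Let $r=|x|\ge4\ell$. On the ball of center $x$ and radius $r/2$, with constants independent of $\ell$,
\[
h\asymp r^{3/2},\qquad|\Delta h|\le Cr^{-1/2},\qquad|\nabla\Delta h|\le C\ell^{-1}r^{-1/2}.
\]
Hence $[\Delta h]_{1/8}\le C\ell^{-1/8}r^{-1/2}$ there. By (E3), on the ball of radius $r/4$ we have $|Hh|\le Cr^{-3/8}$ and $[Hh]_{1/8}\le C\ell^{-1/8}r^{-1/2}$. Choosing $\ell$ large in terms of $\eta$ gives \eqref{eq:h3} and the first two bounds in \eqref{eq:h1}.

By (E2), $[\nabla h_0]_{1/2}\le C$ on the same ball, so $|\nabla h-\nabla h_0|\le C_\ell$. Put $\psi_0=b\cdot\nabla h$. Then $|\psi_0|+|\nabla\psi_0|\le C_\ell\jb x^{-1/2}$, and for large $|x|$,
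\[
\cA h=(\cA h_0)*\chi_\ell+(b\cdot\nabla h_0)*\chi_\ell-\psi_0\ge2c_0\jb x^{-1/2}-C_\ell\jb x^{-1}+\psi_0*\chi_\ell-\psi_0,
\]
with $c_0$ independent of $\ell$. Finally, $\psi:=\psi_0*\chi_\ell-\psi_0$ is the divergence of
\[
\mathbf e(x)=-\int_{\R^d}\int_0^1\psi_0(x-ty)\,y\,\chi_\ell(y)\dd t\dd y .
\]
This proves \eqref{eq:h2} and the last bound in \eqref{eq:h1}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coercive}}\label{sec:proof_coercive}

Take $h$ from Lemma~\ref{lem:h}. We will choose $\eta$, then a parameter $\delta\in(0,1)$, then $R_*$. The notation $o(1)$ refers to $R_*\to\infty$ with $\eta,\delta$ fixed, uniformly in $\nu$. Write $\cE=\cE(\nu)$ and
\[
\beta=\sigma\nu,\qquad U=k*\beta,\qquad W=\jb\cdot^{-d-2}*\beta,\qquad G=\iint(-\Delta k)(z)\dd\beta\dd\beta=c\int|\xi|^2\hat k\,|\hat\beta|^2\dd\xi\ge0 .
\]
For $\frac12\le a\le1$, the inequality $\jb x^{-a/2}\le C\jb y^{-a/2}\jb z^{1/2}$ and Young's inequality on $\mathbb Z^d$ give
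\begin{equation}\label{eq:schur}
\int\jb x^{-a}W\dd\beta+\int\jb x^{-a}W^2\dd x\le C\sum_n\jb n^{-a}\beta(Q_n)^2 .
\end{equation}
The last sum is comparable to $\cE$ if $a=\frac12$, and is $o(1)\cE$ if $a>\frac12$. Since $\beta\ge0$, keeping only pairs of points in the same cube gives
\begin{equation}\label{eq:diag}
\int\jb x^{-1/2}U\dd\beta\ge c\,\cE .
\end{equation}

\emph{Step 1: expansion.} By \eqref{eq:Pi} and \eqref{eq:h1},
\[
\frac{\Gamma(x,y)}{\sigma(x)\sigma(y)}=-\Delta k(z)+\Big[\lambda z\cdot\nabla h(x)-\tfrac12b(x)\cdot\nabla h(x)\Big]k(z)+O_\eta\big(\jb x^{-1}e^{-\lambda|z|^2/4}\big).
\]
We integrate this against $\beta\otimes\beta$. By symmetry, we may replace $z\cdot\nabla h(x)$ by $\frac12z\cdot(\nabla h(x)-\nabla h(y))$. We use \eqref{eq:h3} if $|z|\le|x|/4$, and the boundedness of $Hh$ otherwise, to get
\[
\big|z\cdot(\nabla h(x)-\nabla h(y))-z^\top Hh(x)z\big|\le\big(\eta\jb x^{-1/2}+C_\eta\jb x^{-1}\big)\jb z^3 .
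\]
Moreover $\lambda zz^\top k=kI_d+\lambda^{-1}Hk$. With \eqref{eq:schur}, we obtain
\[
\iint\Gamma\dd\nu\dd\nu\ge G+\frac12\int(\cA h)\,U\dd\beta+\frac1{2\lambda}\int Hh:HU\dd\beta-(C_1\eta+o(1))\cE .
\]
By \eqref{eq:h2} and \eqref{eq:diag}, it follows that
\begin{equation}\label{eq:expansion}
\iint\Gamma\dd\nu\dd\nu\ge G+(c_1-C_1\eta-o(1))\cE+\frac1{2\lambda}\int Hh:HU\dd\beta+\frac12\int\psi U\dd\beta,
\end{equation}
where $c_1$ and $C_1$ do not depend on $\eta$.

\emph{Step 2: the Hessian term.} The Sobolev embedding on each cube and Plancherel's theorem give
\[
\sum_n\sup_{Q_n}|HU|^2\le C\int\jb\xi^{2d}|\xi|^4\hat k^2|\hat\beta|^2\dd\xi\le CG .
\]
By \eqref{eq:h1} and the Cauchy--Schwarz inequality,
\[
\Big|\int Hh:HU\dd\beta\Big|\le C_\eta\sqrt G\,\Big(\sum_n\jb n^{-3/4}\beta(Q_n)^2\Big)^{1/2}=o(1)\sqrt{G\cE}.
\]

\emph{Step 3: the divergence term.} Let $\phi$ be a real even Schwartz function with integral one and compactly supported Fourier transform. Put $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$ and $U_\delta=\phi_\delta*\beta$. We have $|\nabla(\psi U)|\le C_\eta\jb x^{-1/2}W$. This upper bound changes by a factor at most $C\jb y^{d+3}$ under translation by $y$. Therefore
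\[
|\psi U-(\psi U)*\phi_\delta|\le C_\eta\delta\jb x^{-1/2}W,
\]
and the integral of this difference against $\beta$ is at most $C_\eta\delta\cE$, by \eqref{eq:schur}. Next,
\[
\int(\psi U)*\phi_\delta\dd\beta=\int\psi\,UU_\delta\dd x=-\int\mathbf e\cdot(U_\delta\nabla U+U\nabla U_\delta)\dd x .
\]
Since $\hat k$ is bounded below on the support of $\hat\phi_\delta$, we have $\|\nabla U\|_{L^2}^2+\|\nabla U_\delta\|_{L^2}^2\le C_\delta G$. Also $|\mathbf e|(|U|+|U_\delta|)\le C_{\eta,\delta}\jb x^{-1/2}W$, whose squared $L^2$ norm is $o(1)\cE$ by \eqref{eq:schur} with $a=1$. Thus
\[
\Big|\int\psi U\dd\beta\Big|\le C_\eta\delta\,\cE+o(1)\sqrt{G\cE}.
\]

Inserting Steps 2 and 3 in \eqref{eq:expansion} gives
\[
\iint\Gamma\dd\nu\dd\nu\ge G+(c_1-C_1\eta-C_\eta\delta-o(1))\cE-o(1)\sqrt{G\cE}.
\]
Choosing $\eta$, $\delta$ and $R_*$ in this order makes the right-hand side at least $c_1\cE/2$. \qed

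\subsection{Proof of Theorem~\ref{thm:generic}}\label{sec:proof_generic}

Fix $h$ and $R_*$ as in Proposition~\ref{prop:coercive}. We first record how mass in a bounded region acts on a distant particle.

\begin{lemma}\label{lem:attract}
For every $R>0$ there is $R'>R$ such that $x\cdot\nabla_1\kpi(x,y)>0$ and $\Gamma(x,y)>0$ whenever $|y|\le R$ and $|x|\ge R'$.
\end{lemma}

\begin{proof}
Let $|x|\to\infty$. Uniformly in $|y|\le R$, \eqref{eq:Pi} gives $\Pi=\lambda s(x)\cdot x-\lambda^2|x|^2+O(|x|)$ and $|\nabla_1\Pi|+|\Delta_1\Pi|=O(|x|)$. By ($\mathbf H_2$) and ($\mathbf H_3$), $-\Pi\asymp|x|^2$. Differentiating $\kpi=\Pi k$ and using $|\nabla h|=O(|x|^{1/2})$, we find
\[
x\cdot\nabla_1\kpi=k\big[-\lambda|x|^2\Pi+O(|x|^3)\big],\qquad\Gamma=k\big[-\lambda^2|x|^2\Pi+O(|x|^{7/2})\big].\qedhere
\]
\end{proof}

The complement of $\cO_A$ is closed, by the last assertion of Lemma~\ref{lem:flow}. Once density is proved, Baire's theorem shows that $\bigcap_{A\in\mathbb N}\cO_A$ is a dense $G_\delta$ set. Since $M_2(\mu_t)$ is locally bounded in time, this proves the theorem.

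To prove density, fix $\rho=\sum_iw_i\delta_{y_i}$ with finitely many weights $w_i>0$, and fix $\kappa>0$. Let $\nu_0$ be the uniform distribution on $\{L\le|x|\le2L\}$, and set
\[
\mu_0=(1-\varepsilon)\rho+\varepsilon\nu_0,\qquad\varepsilon=\kappa L^{-2}.
\]
For large $L$ we have $\varepsilon\le\frac12$ and $W_2^2(\mu_0,\rho)\le9\kappa$. It is therefore enough to show that $\mu_0\in\cO_A$ for large $L$. Suppose instead that some flow from $\mu_0$ satisfies
\begin{equation}\label{eq:contra}
M_2(\mu_t)\le A\qquad\text{for all }t\ge0 .
\end{equation}
Constants below may depend on $\rho$, $\kappa$ and $A$, but not on $L$ or $t$.

\emph{Step 1: an absorbing ball.} By \eqref{eq:contra}, the atoms $X_t(y_i)$ stay in $B_{R_0}$, where $R_0^2=2A/\min_iw_i$. With the notation of Lemma~\ref{lem:attract}, choose $R_1\ge\max(R_0',R_*,1)$ and put $R_2=R_1'$. We claim that for large $L$ and all $t$,
\begin{equation}\label{eq:absorb}
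x\cdot v_{\mu_t}(x)<0\ \text{ if }|x|=R_1,\qquad\int_{B_{R_1}}\Gamma(x,y)\dd\mu_t(y)\ge0\ \text{ if }|x|\ge R_1 .
\end{equation}
For $|x|\ge R_2$, the second integrand is positive. For $R_1\le|x|\le R_2$, both $x\cdot\nabla_1\kpi(x,y)$ and $\Gamma(x,y)$ are at least $c$ if $y\in B_{R_0}$, by compactness. They are at least $-C$ for all $y$, by \eqref{eq:kbound}. The atoms have mass $1-\varepsilon$ and the rest has mass $\varepsilon$. So \eqref{eq:absorb} holds as soon as $C\varepsilon<c(1-\varepsilon)$.

Assume also $L>R_1$, and let $\tau(x)\in(0,\infty]$ be the first time at which the particle started at $x\in\operatorname{supp}\nu_0$ reaches $B_{R_1}$. By \eqref{eq:absorb}, it stays in $B_{R_1}$ afterwards. Hence the restriction of $\mu_t$ to $\{|x|>R_1\}$ is exactly $\varepsilon\nu_t$, where $\nu_t=(X_t)_\#(\mathbf 1_{\{\tau>t\}}\nu_0)$. This measure has bounded support and mass at most one, and \eqref{eq:contra} gives
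\begin{equation}\label{eq:m2nu}
\int|x|^2\dd\nu_t\le AL^2/\kappa .
\end{equation}

\emph{Step 2: an increasing functional.} Define
\[
\Phi(t)=\int\big[h(X_{t\wedge\tau})+\log D_{t\wedge\tau}\big]\dd\nu_0 .
\]
By \eqref{eq:liouville}, $\Phi(t)-\Phi(0)=\int_0^t\iint\Gamma(x,y)\dd\mu_u(y)\dd\nu_u(x)\dd u$. The part with $y\in B_{R_1}$ is nonnegative by \eqref{eq:absorb}, and Proposition~\ref{prop:coercive} applies to the rest. Thus
\begin{equation}\label{eq:lower}
\Phi(t)\ge cL^{3/2}+c\,\varepsilon\int_0^t\cE(\nu_u)\dd u .
\end{equation}

\emph{Step 3: control of the Jacobian.} We claim that
\begin{equation}\label{eq:volume}
\int e^{-h(X_{t\wedge\tau})}D_{t\wedge\tau}\dd\nu_0\le C(1+t).
\end{equation}
The density of $\nu_0$ is at most one. By a change of variables, the set $\{\tau>t\}$ contributes at most $\int e^{-h}\dd x<\infty$. On the set $\{n-1<\tau\le n\}$, with $n$ an integer, we have $D_\tau\le CD_n$, because $|\dv v_{\mu_u}|\le C$ on $B_{R_1}$. This set is mapped injectively into $B_{R_1}$ by $X_n$, so the integral of $D_\tau$ over it is at most $C\operatorname{vol}(B_{R_1})$. Summing over $n\le\lceil t\rceil$ and using $h\ge0$ proves \eqref{eq:volume}. Jensen's inequality now gives
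\begin{equation}\label{eq:upper}
\Phi(t)\le2\int h(X_{t\wedge\tau})\dd\nu_0+\log\big(C(1+t)\big)\le C\int|x|^{3/2}\dd\nu_t+C+\log(1+t).
\end{equation}

\emph{Step 4: conclusion.} Let $T=L^{d+3}$. For large $L$ and all $t\le T$, \eqref{eq:lower} and \eqref{eq:upper} imply $\int|x|^{3/2}\dd\nu_t\ge cL^{3/2}$. By \eqref{eq:m2nu}, the region $\{|x|>KL\}$ contributes at most $K^{-1/2}(A/\kappa)L^{3/2}$ to this integral. For a large constant $K$, the Cauchy--Schwarz inequality therefore gives
\[
cL^3\le\Big(\sum_{n:\,Q_n\cap B_{KL}\ne\emptyset}\jb n^{3/2}\nu_t(Q_n)\Big)^2\le CL^{d+3/2}\,\cE(\nu_t).
\]
By \eqref{eq:lower}, $\Phi(T)\ge c\,\varepsilon TL^{3/2-d}=c\kappa L^{5/2}$. On the other hand, \eqref{eq:upper}, \eqref{eq:m2nu} and H\"older's inequality give $\Phi(T)\le CL^{3/2}$. This is a contradiction for large $L$. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{sec:proof_explicit}

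The flow is unique by Lemma~\ref{lem:flow}, hence rotation invariant. Let $\bar k(r,u)$ be the average of $\kpi(r\omega,u\omega')$ over independent uniform unit vectors $\omega,\omega'$. If $m$ is the law of $|x|$ under a rotation invariant $\mu\in\cP_2(\R^d)$, the radial component of $v_\mu$ is $\mathsf v_m(r)=-\int\partial_r\bar k(r,u)\dd m(u)$.

\begin{lemma}\label{lem:flux}
Under the assumptions of Theorem~\ref{thm:explicit}, let $p=\frac32$, or let $p=-\frac12$ and $d\ge5$. There is $c_2>0$ such that for all large $R$, uniformly in $m$,
\[
\int_{r>R}r^{p-1}\mathsf v_m(r)\dd m(r)\ge c_2\sum_{n\ge1}n^{1/2-d}q_n^2-e^{-c_2R^2},\qquad q_n=m\big([n,n+1)\cap(R,\infty)\big).
\]
\end{lemma}

\begin{proof}
\emph{The averaged kernel.} Put $w=r-u$, $P=ru$ and $\vartheta=1-\omega\cdot\omega'$. Then $x\cdot y=P(1-\vartheta)$ and $|z|^2=w^2+2P\vartheta$. Let $I(P)=\mathbb E\,e^{-\lambda P\vartheta}$ and $\Theta=-PI'/I$. From \eqref{eq:Pi} with $s(x)=-x$,
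\[
\bar k=e^{-\lambda w^2/2}\,P\,I(P)\,(1-\Xi),\qquad\Xi=\frac{(\lambda+\lambda^2)w^2-d\lambda+\Lambda\Theta(P)}{P},\qquad\Lambda=2\lambda+2+\frac1\lambda .
\]
The density of $\vartheta$ on $[0,2]$ is proportional to $(\vartheta(2-\vartheta))^{(d-3)/2}$. Rescaling $\vartheta$ by $P$ in $I$, $I'$ and $I''$ shows that, as $P\to\infty$,
\[
I\sim c_3P^{-(d-1)/2},\qquad\Theta\to\tfrac{d-1}2,\qquad P\Theta'=\Theta+\Theta^2-P^2I''/I=O(1).
\]
If $d=3$, then $\Theta=1-2\lambda P/(e^{2\lambda P}-1)$, so $\Theta-1$ and $\Theta'$ are exponentially small.

Consider pairs with $\max(r,u)>R$, and call such a pair \emph{close} if $|w|\le\eta\max(r,u)$. We take $\eta$ small and then $R$ large in terms of $\eta$. For close pairs, $\Xi=O(\eta)$, and
\[
-\partial_r\bar k=\bar k\,\big(\mathsf a\,w+\mathsf b/r\big),\qquad-\partial_u\bar k=\bar k\,\big(-\mathsf a\,w+\mathsf b/u\big),
\]
where
\[
\mathsf a=\lambda+\frac{2(\lambda+\lambda^2)}{P(1-\Xi)}\ge\lambda,\qquad\mathsf b=\Theta-1+\frac{\Lambda\Theta'-\Xi}{1-\Xi}=\frac{d-3}2+O(\eta).
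\]
If $d=3$, then $-P\Xi=\lambda-2-1/\lambda-(\lambda+\lambda^2)w^2$ up to an exponentially small term, and $\lambda-2-1/\lambda>0$ because $\lambda>1+\sqrt2$. In all cases, therefore,
\begin{equation}\label{eq:b}
\mathsf b\ge(c-Cw^2)/P .
\end{equation}

\emph{Close pairs with $u\le R<r$.} Here $0\le w\le r$, so \eqref{eq:b} gives $\mathsf aw+\mathsf b/r\ge w(\lambda-C/P)\ge0$. These pairs contribute a nonnegative amount.

\emph{Close pairs with $r,u>R$.} After symmetrization, the integrand is $\frac12\mathsf S$, where
\[
\mathsf S=-(r^{p-1}\partial_r+u^{p-1}\partial_u)\bar k=\bar k\,\big[\mathsf a\,w(r^{p-1}-u^{p-1})+\mathsf b\,(r^{p-2}+u^{p-2})\big].
\]
Let $\mathsf K(r,u)=(ru)^{(1/2-d)/2}e^{-\lambda w^2/2}$, so that $P^{-5/4}\bar k=c_3\mathsf K\,(1+O(\eta))$. If $p=\frac32$, then \eqref{eq:b} gives
\[
\mathsf S\ge\bar k\,P^{-1/4}\big[cw^2+(c-Cw^2)/P\big]\ge c\,\mathsf K .
\]
If $p=-\frac12$ and $d\ge5$, then for small $\eta$,
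\[
\mathsf S=c_3\mathsf K\,\big[d-3-\tfrac32\lambda w^2+O(\eta)(1+w^2)\big]\ge\tfrac3{10}c_3\,\mathsf K+\tfrac85c_3\,(1-\lambda w^2)\,\mathsf K .
\]
The kernel $(1-\lambda w^2)\mathsf K$ is positive semi-definite. Indeed, $(1-\lambda w^2)e^{-\lambda w^2/2}=-\lambda^{-1}\partial_w^2e^{-\lambda w^2/2}$ has a nonnegative Fourier transform.

\emph{Other pairs.} For pairs that are not close, \eqref{eq:kbound} and $|z|\ge|w|$ show that all the integrands above are $O(e^{-cR^2})$. So are $\mathsf K$ and $w^2\mathsf K$ when $r,u>R$. The lower bounds for close pairs thus hold for all pairs, up to an error $O(e^{-cR^2})$. We integrate them and discard the positive semi-definite term. The lemma follows from $\iint_{r,u>R}\mathsf K\dd m\dd m\ge c\sum_nn^{1/2-d}q_n^2$.
\end{proof}

If $d\ge5$, take the same $c_2$ for both values of $p$. Set $a_0^2=16d/c_2$. For $\gamma\in(0,1/d)$ and a large $R_0$, put
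\[
T=e^{c_2R_0^2/2},\qquad S=T+t,\qquad R=R(t)=R_0(S/T)^\gamma .
\]
Then $0\le\dot R\le R/S$, and the change of variable $y=S/T$ gives
\begin{equation}\label{eq:tailerr}
\int_0^\infty\sqrt R\,e^{-c_2R^2}\dd t\le C_\gamma\sqrt{R_0}\,Te^{-c_2R_0^2}=C_\gamma\sqrt{R_0}\,T^{-1}.
\end{equation}
A standard Gaussian vector in dimension $d\ge2$ has norm larger than $y$ with probability at least $e^{-y^2/2}$. Hence, for $a\ge a_0$,
\begin{equation}\label{eq:tailinit}
\mu_0(|x|>2R_0)\ge\varepsilon e^{-2R_0^2/a^2}\ge\varepsilon T^{-1/(4d)}.
\end{equation}
Let $m_t$ be the law of $|x|$ under $\mu_t$, and define $q_n$ from $m_t$ and $R(t)$. Below we differentiate along trajectories, using that $(g_+)'=g'\mathbf 1_{\{g>0\}}$ almost everywhere for a locally Lipschitz function $g$ of time.

\emph{Proof of (i).} Take $\gamma=1/(4d+2)$ and $N=S^{2\gamma}$. For large $R_0$ we have $R\le S^\gamma\le N/2$ at all times. Let $Y(t)=\int(r^{3/2}-R^{3/2})_+\dd m_t$. By Lemma~\ref{lem:flux}, for almost every $t$,
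\[
\tfrac23\dot Y\ge\sum_n\big(c_2n^{1/2-d}q_n^2-R^{3/2}S^{-1}q_n\big)-e^{-c_2R^2}.
\]
Completing the square, the terms with $n\le N$ sum to at least $-CR^3S^{-2}N^{d+1/2}\ge-CS^{-5/4}$. For the other terms we use $\sum_{n>N}q_n\le2N^{-3/2}Y$. Thus
\[
\dot Y\ge-CS^{-1-3\gamma/2}\,Y-CS^{-5/4}-Ce^{-c_2R^2}.
\]
For large $R_0$, Gronwall's lemma, \eqref{eq:tailerr} and \eqref{eq:tailinit} give
\[
\inf_{t\ge0}Y(t)\ge\tfrac12Y(0)-CT^{-1/4}\ge\tfrac12\varepsilon T^{-1/(4d)}-CT^{-1/4}>0 .
\]
Fix such an $R_0$. Then $M_2(\mu_t)\ge R(t)^{1/2}Y(t)\ge c\,t^{\gamma/2}$. Since $W_2^2(\mu_t,\pi)\ge\frac12M_2(\mu_t)-d$, this proves (i).

\emph{Proof of (ii).} Take any $\gamma\in(0,1/d)$, let $N=S^{1/d}$, and let $Y(t)=\int(1-\sqrt{R/r})_+\dd m_t$. Lemma~\ref{lem:flux} with $p=-\frac12$ gives
\[
\frac{2\dot Y}{\sqrt R}\ge\sum_n\big(c_2n^{1/2-d}q_n^2-S^{-1}n^{-1/2}q_n\big)-e^{-c_2R^2}\ge-CS^{-2}N^{d-1/2}-S^{-1}N^{-1/2}-e^{-c_2R^2},
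\]
where we completed the square for $n\le N$ and used $\sum_nq_n\le1$ for $n>N$. The first two terms on the right are of order $S^{-1-1/(2d)}$. Since $\gamma<1/d$, their product with $\sqrt R$ is integrable in time. With \eqref{eq:tailerr} and \eqref{eq:tailinit}, we get
\[
\inf_{t\ge0}Y(t)\ge Y(0)-C_\gamma\sqrt{R_0}\,T^{-1/(2d)}\ge\tfrac14\varepsilon T^{-1/(4d)}-C_\gamma\sqrt{R_0}\,T^{-1/(2d)},
\]
which is positive for large $R_0$. Now $\mu_t(|x|>R(t))\ge Y(t)$, and $R(t)\ge t^{\gamma'}$ for large $t$ if $\gamma'<\gamma$. As $\gamma<1/d$ is arbitrary, (ii) follows. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{sec:proof_low}

By Liouville's formula, the time derivative of $\log\frac{\mathrm d\mu_t}{\mathrm d\pi}(X_t)$ is $-\cL_\pi f_{\mu_t}(X_t)$. By \eqref{eq:kbound} and \eqref{eq:growth}, this is $O(\jb x^2)$ on bounded time intervals. Therefore
\[
\KL(\mu_t|\pi)=\KL(\mu_0|\pi)-\int_0^t\!\int\cL_\pi f_{\mu_u}\dd\mu_u\dd u .
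\]
We compute the inner integral for any $\mu\in\cP_2(\R^d)$. Let $g$ be the density of $\cN(0,\lambda I_d)$, and let $\varphi_\xi(x)=(\xi+\nabla_\xi)e^{i\xi\cdot x}$. From \eqref{eq:Pi}, $\kpi(x,y)=\int\varphi_\xi(x)\cdot\overline{\varphi_\xi(y)}\,g(\xi)\dd\xi$. With $\hat\mu(\xi)=\int e^{i\xi\cdot x}\dd\mu$, we get
\[
\KSD^2(\mu|\pi)=\int|j_\mu|^2g\dd\xi,\qquad j_\mu=(\xi+\nabla)\hat\mu=e^{-|\xi|^2/2}\,\nabla\big(e^{|\xi|^2/2}\hat\mu\big).
\]
Since $\cL_\pi e^{i\xi\cdot x}=\xi\cdot\varphi_\xi(x)$ and $e^{|\xi|^2/2}j_\mu$ is a gradient,
\[
\int\cL_\pi\varphi_\xi\dd\mu=(\xi+\nabla)(\xi\cdot j_\mu)=(1+|\xi|^2)j_\mu+(\xi\cdot\nabla)j_\mu .
\]
We multiply by $\overline{j_\mu}\,g$, take real parts and integrate by parts, which is allowed because $\hat\mu$ has two bounded derivatives. This gives
\[
\int\cL_\pi f_\mu\dd\mu=\int\Big[1-\frac d2+\Big(1+\frac1{2\lambda}\Big)|\xi|^2\Big]|j_\mu|^2g\dd\xi .
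\]
For $d\le2$ the bracket is at least $|\xi|^2$. So the relative entropy is nonincreasing, and the bound on $W_2$ follows from Talagrand's inequality.

It also follows that $\int|\xi|^2|j_{\mu_{t_n}}|^2g\dd\xi\to0$ along some sequence $t_n\to\infty$. The second moments are bounded, so $|j_{\mu_t}(\xi)|\le C+|\xi|$ uniformly in $t$. Treating a small ball around $\xi=0$ separately, we obtain $\KSD(\mu_{t_n}|\pi)\to0$. By monotonicity, $\KSD(\mu_t|\pi)\to0$.

Finally, $(\mu_t)$ is relatively compact in $W_1$, and $j_\mu(\xi)$ is continuous in $\mu$ for $W_1$. Any limit point $\mu$ as $t\to\infty$ thus satisfies $j_\mu=0$. This means $\hat\mu=e^{-|\xi|^2/2}$, so $\mu=\pi$. \qed

\end{document}
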